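\documentclass[12pt, reqno]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\T}{\mathbb T}

\title[From two heat equations to the Luo--Song system]
{From Two Heat Equations To The Navier--Stokes Type System Of Luo And Song}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Luo and Song on the classical solvability of a forward-backward system of Navier--Stokes type on the torus. The terminal density is smooth, and the pressure and the potential of the initial velocity are bounded continuous functionals of the density with sufficiently smooth values. The proof uses one exponential series for the heat equation and Schauder's fixed point theorem in the uniform norm.
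\end{abstract}

\maketitle

\section{Introduction}

With a simplified viscous term and no external force, the Navier--Stokes equations for an isentropic compressible fluid read
$$
\rho(\partial_t+v\cdot\nabla)v=-\nabla p(\rho)+\nu\Delta v,\qquad
\partial_t\rho+\nabla\cdot(\rho v)=0,
$$
where $\rho$ is the density and $v$ is the velocity. The theory of global weak solutions goes back to Leray (\cite{Leray}) for incompressible fluids and to P.-L. Lions (\cite{Lions}) for compressible ones.

Luo and Song (\cite{LS}) introduced a variant in which the pressure is a functional of the density, and the density diffuses backward from a terminal value:
\begin{equation}\label{eq:nse}
\begin{array}{l}
(\partial_t+v\cdot\nabla)v=-\nabla p[\rho]+\frac12\Delta v,
\qquad (t,x)\in[0,T]\times\T^d,\\[2pt]
\partial_t\rho+\nabla\cdot(\rho v)+\frac12\Delta\rho=0,\\[2pt]
v(0,x)=\nabla h[\rho](x),\quad \rho(T,x)=\mu(x).
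\end{array}
\end{equation}
They observed that, after time reversal, \eqref{eq:nse} describes a Mean Field Game (MFG) in the sense of \cite[Lasry and Lions]{LL} and \cite[Huang, Malham\'e, and Caines]{HMC}. Their main theorem gives a classical solution for $d=3$, under boundedness, smoothness and continuity conditions on $p$ and $h$ which we recall in Section \ref{s:main}.

Their proof follows the usual scheme for MFG with nonlocal coupling, as in \cite[Cardaliaguet]{Car} and \cite[Caines et al.]{CHHJS}. Given $\rho$, one solves a Hamilton--Jacobi--Bellman (HJB) equation, and the gradient of the solution is the drift of a Fokker--Planck (FPK) equation for a new density. Since this map passes through the velocity, it calls for stability of the gradient and for a separate theory of the FPK equation. In \cite{LS}, the first comes from estimates of \cite{CHHJS} that build on parabolic Schauder theory, and the second from stochastic differential equations.

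In this paper we take the velocity out of the fixed point argument. The new density is a product $wz$, where $w$ and $z$ solve the forward and the backward heat equation with the same frozen potential. This shortens the proof in three ways.
\begin{itemize}
\item One explicit series gives both factors. Its terms are nonnegative, so no maximum principle is needed, and no equation with a drift is ever solved.
\item The map $\rho\mapsto wz$ involves no derivative. Its continuity is checked in the uniform norm, with no stability estimate for gradients.
\item The products $wz$ are uniformly Lipschitz. Compactness is the Arzel\`a--Ascoli theorem for real functions.
\end{itemize}
Neither stochastic calculus nor parabolic Schauder or $L^p$ estimates are used.

The ingredients are known. The substitution $v=-\nabla\log w$ is that of Hopf and Cole (\cite{Hopf, Cole}), and it is also used in \cite{LS, Car, CHHJS}. Writing a density as a product of a forward and a backward solution goes back to Schr\"odinger (\cite{Sch}), and was brought to MFG in \cite[Gu\'eant, Lasry, and Lions]{GLL}; see also \cite{USG}. The closest earlier work is \cite[Gu\'eant]{Gue}, where the factorization yields weak solutions for bounded monotone local couplings by a monotone iteration. There the two factors have different potentials at each step, and the iterates need not conserve mass. The adjoint pair of linear equations also underlies the numerical scheme of \cite{IIKSY}. Our series is the classical Dyson--Phillips expansion, and Duhamel's formula has served for MFG regularity before, for instance in \cite{EJ}. Our contribution is the observation that, once Schauder's theorem is applied to the product $wz$, the whole theorem of \cite{LS} follows from this series.

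\section{The main result}\label{s:main}

We first fix the notation, then state the theorem and illustrate it with an example.

\subsection{Notations}

Let $d\ge1$, $T>0$, $\T^d=\mathbb R^d/\mathbb Z^d$ and $Q=[0,T]\times\T^d$. We write $|\cdot|_0$ for the uniform norm. For $g$ on $\T^d$ and $f$ on $Q$, we set
$$
|g|_k=\sum_{|\alpha|\le k}|D_x^\alpha g|_0,\qquad
|f|_{0,k}=\sup_{0\le t\le T}|f(t)|_k,\qquad
\tilde f(t)=f(T-t).
$$
Leibniz's rule gives $|g_1g_2|_k\le2|g_1|_k|g_2|_k$ for $k\le2$.

Let $\mathcal X$ be the Banach space of all $f\in C(Q)$ with $f(t)\in C^2(\T^d)$ for every $t$ and $|f|_{0,2}<\infty$. If $f\in\mathcal X$, then $\nabla f$ is continuous on $Q$, since it is a uniform limit of difference quotients. We write $f\in C^{1,2}$ if $f$, $\partial_tf$, $\nabla f$ and $D_x^2f$ are continuous on $Q$. A classical solution of \eqref{eq:nse} is a pair $\rho,v\in C^{1,2}$ that satisfies it pointwise, each $\rho(t)$ being a probability density.

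Let $\mathcal P$ be the set of probability measures on $\T^d$, with the 1-Wasserstein distance $d_1$. The functionals $p$ and $h$ are defined on the set $\mathcal D=C^{1/2}([0,T],\mathcal P)$ of $\frac12$-H\"older curves in $\mathcal P$, which carries the metric
$$
d_{1T}(\rho_1,\rho_2)=\sup_{0\le t\le T}d_1(\rho_1(t),\rho_2(t)).
$$
We identify a density with its measure. For continuous probability densities $a$ and $b$,
\begin{equation}\label{eq:d1}
d_1(a,b)\le\sqrt d\,|a-b|_0 .
\end{equation}
Indeed, if $\min(a,b)$ is left in place, then a mass of at most $|a-b|_0$ has to be moved, over a distance of at most $\sqrt d$.

\subsection{The problem setting and the main result}

\begin{theorem}\label{t:main}
Let $\mu\in C^3(\T^d)$ be a probability density. Suppose that $p:\mathcal D\to\mathcal X$ and $h:\mathcal D\to C^3(\T^d)$ satisfy, for some $\kappa>0$,
\begin{equation}\label{eq:a1}
|p[\rho]|_{0,2}+|h[\rho]|_2\le\kappa\quad\text{for all }\rho\in\mathcal D,
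\end{equation}
and
\begin{equation}\label{eq:a2}
|p[\rho_j]-p[\rho]|_0+|h[\rho_j]-h[\rho]|_0\to0
\quad\text{whenever }\rho_j\to\rho\text{ in }(\mathcal D,d_{1T}).
\end{equation}
Then the system \eqref{eq:nse} has a classical solution.
\end{theorem}

This contains \cite[Theorem 1]{LS}. That theorem takes $d=3$ and a smooth density $\mu$. It assumes that each $p[\rho]$ lies in the H\"older space $C^{1/2,2}(Q)\subset\mathcal X$, and that
$$
|p[\rho]|_{0,2}+|h[\rho]|_4\le\kappa,\qquad
|p[\rho_1]-p[\rho_2]|_{0,1}+|h[\rho_1]-h[\rho_2]|_4\le\lambda_0(d_{1T}(\rho_1,\rho_2))
$$
for a modulus of continuity $\lambda_0$, in norms equivalent to ours. These two inequalities imply \eqref{eq:a1} and \eqref{eq:a2}. As in \cite{LS}, the functionals may depend on the whole curve $\rho$, the density $\mu$ may vanish, and neither smallness nor monotonicity is assumed.

\subsubsection{Example}
Fix $t_0\in[0,T]$ and take
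$$
p[\rho](t,x)=\int_{\T^d}\bar p(x,y)\,\rho(t,dy),\qquad
h[\rho](x)=\int_{\T^d}\bar h(x,y)\,\rho(t_0,dy).
$$
Assume that $\bar p(\cdot,y)$ is bounded in $C^2$ and $\bar h(\cdot,y)$ in $C^3$, uniformly in $y$, and that both kernels are $\ell$-Lipschitz in $y$. Differentiation under the integral gives the regularity in $x$ and \eqref{eq:a1}. Replacing a measure $a$ by $b$ changes either integral by at most $\ell\,d_1(a,b)$, which gives the continuity of $p[\rho]$ and \eqref{eq:a2}. Thus Theorem \ref{t:main} applies. This covers the example in \cite[Corollary 2]{LS}.

\section{Analysis}

This section proves Theorem \ref{t:main}. We solve the heat equation with a potential, show that two such solutions produce a velocity and a density, and then find a fixed point.

\subsection{The heat equation with a potential}

Let $G_t(x)=(2\pi t)^{-d/2}e^{-|x|^2/2t}$. For a continuous periodic function $g$ on $\mathbb R^d$, put $P_tg=G_t*g$ and $P_0g=g$. The kernel $G_t$ is a probability density with $\|\nabla G_t\|_{L^1}=c_dt^{-1/2}$ and $\partial_tG_t=\frac12\Delta G_t$. Hence $P_tg\ge\min g$ and $|P_tg|_k\le|g|_k$, and for $g\in C^2(\T^d)$ and $0<t\le T$,
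\begin{equation}\label{eq:heat}
|P_tg|_3\le Ct^{-1/2}|g|_2,\qquad P_tg=g+\frac12\int_0^t\Delta P_rg\,dr,
\end{equation}
where $C=C(d,T)$. For $q\in\mathcal X$ and $g\in C^3(\T^d)$, define
$$
S(q,g)=\sum_{n\ge0}w_n,\qquad w_0(t)=P_tg,\qquad
w_{n+1}(t)=\int_0^tP_{t-s}\big(q(s)w_n(s)\big)\,ds .
$$

\begin{lemma}\label{l:heat}
The series converges in $\mathcal X$, and $w=S(q,g)$ has the following properties.
\begin{enumerate}
\item[(a)] $|w|_{0,k}\le|g|_k\exp(2T|q|_{0,k})$ for $k=0,2$. If $q,g\ge0$, then $w\ge\min g$.
\item[(b)] $w$ depends continuously on $(q,g)$, when all three carry the uniform norm.
\item[(c)] $w$ and $\nabla w$ belong to $C^{1,2}$, and $\partial_tw=\frac12\Delta w+qw$ with $w(0)=g$.
\end{enumerate}
\end{lemma}

\begin{proof}
By induction, $w_n\in\mathcal X$ and
$$
|w_n(t)|_k\le|g|_k\frac{(2t|q|_{0,k})^n}{n!},\qquad k=0,2.
$$
This gives the convergence and the upper bound in (a). If $q,g\ge0$, then every term is nonnegative, so $w\ge w_0\ge\min g$. In the uniform norm, each $w_n$ is continuous in $(q,g)$ by induction, and the series converges uniformly on bounded sets of $(q,g)$. This proves (b).

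For (c), put $f=qw\in\mathcal X$. Summing the recursion gives
\begin{equation}\label{eq:duhamel}
w(t)=P_tg+\int_0^tP_{t-s}f(s)\,ds .
\end{equation}
Let $|\alpha|\le3$. The function $D_x^\alpha P_tg=P_tD_x^\alpha g$ is continuous on $Q$. For $s<t$, the function $D_x^\alpha P_{t-s}f(s)=(D_x^\alpha G_{t-s})*f(s)$ is continuous in $(s,t,x)$, and by \eqref{eq:heat} it is bounded by $C(t-s)^{-1/2}|f|_{0,2}$. By dominated convergence in the variable $t-s$, we may differentiate \eqref{eq:duhamel} under the integral, and $D_x^\alpha w$ is continuous on $Q$. Now insert the identity of \eqref{eq:heat} into both terms of \eqref{eq:duhamel}. Fubini's theorem gives
\begin{align*}
w(t)&=g+\int_0^tf(s)\,ds
+\frac12\int_0^t\Delta\Big(P_rg+\int_0^rP_{r-s}f(s)\,ds\Big)dr\\
&=g+\int_0^t\Big(qw+\frac12\Delta w\Big)(r)\,dr .
\end{align*}
The last integrand and its gradient are continuous on $Q$, and (c) follows.
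\end{proof}

\subsection{The factorization}

The next lemma is the change of variables of \cite{GLL} and \cite[Proposition 1]{Gue}, written for the system \eqref{eq:nse}.

\begin{lemma}\label{l:product}
Let $q\in\mathcal X$ and $w,\nabla w,z\in C^{1,2}$. Suppose that $w>0$ and
\begin{equation}\label{eq:pair}
\partial_tw=\tfrac12\Delta w+qw,\qquad-\partial_tz=\tfrac12\Delta z+qz .
\end{equation}
Then $v=-\nabla\log w$ and $m=wz$ belong to $C^{1,2}$ and satisfy
\begin{equation}\label{eq:frozen}
(\partial_t+v\cdot\nabla)v=-\nabla q+\tfrac12\Delta v,\qquad
\partial_tm+\nabla\cdot(mv)+\tfrac12\Delta m=0 .
\end{equation}
\end{lemma}

\begin{proof}
The regularity follows from $w>0$. The function $u=-\log w$ satisfies
\begin{equation}\label{eq:hjb}
\partial_tu+\tfrac12|\nabla u|^2=-q+\tfrac12\Delta u,
\end{equation}
and the gradient of this equation is the equation for $v$. In the derivative of the product the potential cancels:
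\begin{equation}\label{eq:flux}
\partial_tm=\tfrac12(z\Delta w-w\Delta z)=-\tfrac12\nabla\cdot(w\nabla z-z\nabla w).
\end{equation}
Since $mv+\frac12\nabla m=\frac12(w\nabla z-z\nabla w)$, this is the equation for $m$.
\end{proof}

\subsection{The proof of the main result}

We use Schauder's fixed point theorem (\cite[Theorem 11.1]{GT}): a continuous map of a nonempty compact convex subset of a Banach space into itself has a fixed point.

\smallskip
\noindent{\it Step 1: the map.}
Given $\rho\in\mathcal D$, set
\begin{equation}\label{eq:map}
q=p[\rho]+\kappa,\qquad
w=S\big(q,e^{-h[\rho]}\big),\qquad
\tilde z=S\big(\tilde q,\mu/w(T)\big),\qquad
\Phi[\rho]=wz .
\end{equation}
By \eqref{eq:a1} we have $q\ge0$. Lemma \ref{l:heat} then gives $w\ge e^{-\kappa}$ and $w(T)\in C^3(\T^d)$. Hence $z$ is well defined and nonnegative, and $(w,z)$ solves \eqref{eq:pair}. By Lemma \ref{l:product}, $m=\Phi[\rho]$ and $v=-\nabla\log w$ solve \eqref{eq:frozen}, where
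$$
\nabla q=\nabla p[\rho],\qquad v(0)=\nabla h[\rho],\qquad m(T)=\mu .
$$
By \eqref{eq:flux}, the integral of $m(t)$ does not depend on $t$, so each $m(t)$ is a probability density. Therefore, if $\Phi[\rho]=\rho$, then $(\rho,v)$ is a classical solution of \eqref{eq:nse}.

\smallskip
\noindent{\it Step 2: continuity.}
Let $\rho_j\to\rho$ in $(\mathcal D,d_{1T})$. By \eqref{eq:a2} and Lemma \ref{l:heat}(b), $w_j\to w$ uniformly. Since $w_j\ge e^{-\kappa}$, also $\mu/w_j(T)\to\mu/w(T)$ uniformly, and Lemma \ref{l:heat}(b) gives $z_j\to z$ uniformly. Thus $\Phi:\mathcal D\to C(Q)$ is continuous.

\smallskip
\noindent{\it Step 3: an invariant compact set.}
By \eqref{eq:a1}, Lemma \ref{l:heat}(a) and $w\ge e^{-\kappa}$, the quantities
$$
|e^{-h[\rho]}|_2,\qquad|w|_{0,2},\qquad|\mu/w(T)|_2,\qquad|z|_{0,2}
$$
are bounded, one after the other, independently of $\rho$. Hence $\nabla m=z\nabla w+w\nabla z$ and $\partial_tm=\frac12(z\Delta w-w\Delta z)$ are bounded by a constant $L$ independent of $\rho$. So $\Phi$ takes its values in
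$$
K=\Big\{m\in C(Q):\ m\ge0,\ \int_{\T^d}m(t)\,dx\equiv1,\
|m(t,x)-m(s,y)|\le L(|t-s|+|x-y|)\Big\}.
$$
This set contains the constant $1$, and it is convex, closed, equicontinuous, and bounded by $1+L\sqrt d$. By the Arzel\`a--Ascoli theorem it is compact in $C(Q)$. By \eqref{eq:d1}, $K$ is contained in $\mathcal D$ and the inclusion is continuous. Thus $\Phi:K\to K$ is continuous, and Schauder's theorem gives a fixed point. \qed

\section{Further remarks}

The two remarks below are not needed for Theorem \ref{t:main}.

\subsection{The MFG system}
The construction also produces a solution of the HJB--FPK system associated with \eqref{eq:nse} in \cite{LS}. At a fixed point, put $U=\kappa t-\log w$, so that $v=\nabla U$. By \eqref{eq:hjb} and \eqref{eq:frozen}, the time reversed pair satisfies
$$
\begin{array}{ll}
\partial_t\tilde U+\frac12\Delta\tilde U-\frac12|\nabla\tilde U|^2=p[\rho](T-t,x),
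&\quad\tilde U(T)=h[\rho],\\[3pt]
\partial_t\tilde\rho-\frac12\Delta\tilde\rho-\nabla\cdot(\tilde\rho\,\nabla\tilde U)=0,
&\quad\tilde\rho(0)=\mu .
\end{array}
$$
Like \cite[Theorem 1]{LS}, our result makes no assertion of uniqueness.

\subsection{Uniform bounds on derivatives are not needed}
Only Step 3 used the uniform bound on the derivatives of $p[\rho]$ and $h[\rho]$. An energy identity removes it, if one is willing to use compactness in $\mathcal P$.

\begin{proposition}
Theorem \ref{t:main} remains true if \eqref{eq:a1} is replaced by $|p[\rho]|_0+|h[\rho]|_0\le\kappa$ for all $\rho\in\mathcal D$. The other assumptions, including $p[\rho]\in\mathcal X$ and $h[\rho]\in C^3(\T^d)$, are kept.
\end{proposition}

\begin{proof}
Steps 1 and 2 are unchanged. Lemma \ref{l:heat}(a) with $k=0$ bounds $|w|_0$ and $|z|_0$ independently of $\rho$. Multiplying the equation for $w$ by $2w$ and integrating, we get
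$$
\int_Q|\nabla w|^2=\int_{\T^d}\big(w(0)^2-w(T)^2\big)+2\int_Qqw^2,
$$
and the same identity holds for $(\tilde z,\tilde q)$. Hence $\frac12(w\nabla z-z\nabla w)$ is bounded in $L^2(Q)$ by a constant $L$ independent of $\rho$. We recall the Kantorovich--Rubinstein formula
$$
d_1(a,b)=\sup\Big\{\int_{\T^d}\phi\,d(a-b):\ \phi\in C^1(\T^d),\ |\nabla\phi|\le1\Big\}.
$$
Testing \eqref{eq:flux} against such a $\phi$ and using the Cauchy--Schwarz inequality, we see that $\Phi$ takes its values in the convex set
$$
K'=\{\rho\in\mathcal D:\ d_1(\rho(t),\rho(s))\le L|t-s|^{1/2}\text{ for all }s,t\}.
$$
Since $(\mathcal P,d_1)$ is compact, $(K',d_{1T})$ is compact by the Arzel\`a--Ascoli theorem. The map $\Phi:K'\to K'$ is continuous by Step 2 and \eqref{eq:d1}. By the formula above, $d_{1T}$ comes from a norm on the linear span of $K'-\mu$. Schauder's theorem, applied in the completion of that span, gives a fixed point, and Step 1 concludes the proof.
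\end{proof}

\begin{thebibliography}{99}

\bibitem{CHHJS}
P. E. Caines, D. Ho, M. Huang, J. Jian, and Q. Song.
On the graphon mean field game equations: individual agent affine dynamics and mean field dependent performance functions.
{\it ESAIM Control Optim. Calc. Var.} 28 (2022), Paper No. 24. arXiv:2009.12144.

\bibitem{Car}
P. Cardaliaguet.
{\it Notes on mean field games} (from P.-L. Lions' lectures at the Coll\`ege de France), 2013.

\bibitem{Cole}
J. D. Cole.
On a quasi-linear parabolic equation occurring in aerodynamics.
{\it Quart. Appl. Math.} 9 (1951), 225--236.

\bibitem{EJ}
O. Ersland and E. R. Jakobsen.
On fractional and nonlocal parabolic mean field games in the whole space.
arXiv:2003.12302.

\bibitem{GT}
D. Gilbarg and N. S. Trudinger.
{\it Elliptic partial differential equations of second order}, second edition. Springer, 1983.

\bibitem{Gue}
O. Gu\'eant.
Mean field games equations with quadratic Hamiltonian: a specific approach.
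{\it Math. Models Methods Appl. Sci.} 22 (2012), no. 9, 1250022. arXiv:1106.3269 (cited with the arXiv numbering).

\bibitem{GLL}
O. Gu\'eant, J.-M. Lasry, and P.-L. Lions.
Mean field games and applications.
In {\it Paris-Princeton Lectures on Mathematical Finance 2010}, Lecture Notes in Math. 2003, Springer, 2011, 205--266.

\bibitem{Hopf}
E. Hopf.
The partial differential equation $u_t+uu_x=\mu u_{xx}$.
{\it Comm. Pure Appl. Math.} 3 (1950), 201--230.

\bibitem{HMC}
M. Huang, R. P. Malham\'e, and P. E. Caines.
Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle.
{\it Commun. Inf. Syst.} 6 (2006), 221--251.

\bibitem{IIKSY}
D. Inoue, Y. Ito, T. Kashiwabara, N. Saito, and H. Yoshida.
A fictitious-play finite-difference method for linearly solvable mean field games.
arXiv:2204.07278.

\bibitem{LL}
J.-M. Lasry and P.-L. Lions.
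Mean field games.
{\it Jpn. J. Math.} 2 (2007), 229--260.

\bibitem{Leray}
J. Leray.
Sur le mouvement d'un liquide visqueux emplissant l'espace.
{\it Acta Math.} 63 (1934), 193--248.

\bibitem{Lions}
P.-L. Lions.
{\it Mathematical topics in fluid mechanics. Vol. 2: Compressible models}. Oxford University Press, 1998.

\bibitem{LS}
T. Luo and Q. Song.
From mean field games to Navier--Stokes equations.
arXiv:2107.02657.

\bibitem{Sch}
E. Schr\"odinger.
\"Uber die Umkehrung der Naturgesetze.
{\it Sitzungsber. Preuss. Akad. Wiss., Phys.-Math. Kl.} (1931), 144--153.

\bibitem{USG}
D. Ullmo, I. Swiecicki, and T. Gobron.
Quadratic mean field games.
{\it Phys. Rep.} 799 (2019), 1--35.

\end{thebibliography}

\end{document}
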